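# Length Generalization on Packed Sequences Requires Reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are commonly trained on contexts packed with many independent examples. The formal framework of Huang et al. (2025) instead places one example in an otherwise empty context. We ask which tasks survive when the empty positions are filled with earlier examples of the same task. We prove that Limit Transformers with finite-precision keys can then solve only tasks that are *reversible* in the sense of Angluin. The obstruction arises on randomly packed data, and it persists when the residual stream is computed exactly. In particular, accuracy on long MAJORITY instances falls to nearly chance as examples accumulate. For tasks with a one-token answer, we determine exactly what survives: the XOR of the first and last input bit does, while their AND does not. For C-RASP, we characterize all tasks that survive, and give tight bounds on the cost of repairing short-answer tasks such as MAJORITY.

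## 1 Introduction

A model that has learned an algorithm should be able to run it anywhere in its context. Zhou et al. (2024) encouraged this by *packing* each training context with independent examples, as in language model pretraining. Their experiments led to the RASP-L Conjecture on which tasks length-generalize. Huang et al. (2025) turned this into a theorem: an idealized learner length-generalizes, at bounded complexity, exactly on the functions expressed by periodic and local *Limit Transformers*. These include all programs in the counting language C-RASP[periodic, local].

That theorem replaces packing by a simpler device. An example is presented at an arbitrary offset, with nothing in front of it. We ask whether the replacement matters: *which tasks remain expressible when the positions before the offset hold other, correctly solved examples?*

It matters already for MAJORITY. In isolation, one counter solves this task. In a packed context, the counter still holds the surplus left by earlier examples. For DYCK-1, on the other hand, every well-formed example returns its counter to zero. We show that no choice of weights removes this difference.

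**Theorem 1** (Informal Version of Theorems 4 and 5). *Suppose two beginnings of an example end in the same few symbols and can be completed by the same text. After many randomly packed examples, a Limit Transformer almost always makes the same predictions after both beginnings, however they are continued.*

Thus, outside its local window, the model can use a piece of information only if every possible ending of the example would reveal that information again.

A technical difficulty is that Limit Transformers have exact arithmetic and threshold units, so that an arbitrarily small difference between activations can decide a prediction. We handle this through a general result on random compositions of triangular semialgebraic maps.

We then characterize the short-answer tasks that can be packed, and find the same class for Limit Transformers and C-RASP. For C-RASP, we also characterize packability of arbitrary tasks. Finally, we show that $K$ packed instances of a task such as MAJORITY cost $\Theta(K)$ counting operations, and that a fixed program needs a linear amount of extra text to undo each instance.

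## 2 Model of Transformers

**Limit Transformers.** We use the Limit Transformers of Huang et al. (2025), always assuming their conditions PERIODIC and LOCAL. Such a model is a causal transformer with $L$ layers. It runs on inputs of any length $N$ that begin with the token SOS. Its positional encodings have period $\Delta$. Each head has a positional term $\phi(j,i)$ that depends only on $i-j$ and vanishes for $i-j>\tau$.

Given the activations $y_j$ of the previous layer, a head computes

$$\kappa_j=\mathrm{Round}(y_j),\qquad a_{ij}=\mathrm{Round}\big(\kappa_j^{T}\mathbf K^{T}\mathbf Q\,y_i+\phi(j,i)\big),\qquad w_{ij}=\mathrm{Round}\big(e^{a_{ij}\log N}\big).$$

It returns $\sum_{j\le i}w_{ij}\mathbf Vy_j\big/\sum_{j\le i}w_{ij}$, or zero if all weights vanish. The MLPs use ReLU and Heaviside units. We call $k=L\tau+1$ the *reach* of the model.

**Precision.** Each Round keeps an arbitrary but fixed number of fractional bits. All other arithmetic is exact.

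We make the rounding of keys explicit. Huang et al. take this step in proving their communication bound, and name finite clustering of keys as a purpose of their precision model (their Appendices B.3 and D.2). Rounding the logit alone would not ensure it: the logit $2^{-p-1}+s_j-s_i$, rounded to $p$ bits, reveals the sign of an arbitrarily small difference $s_j-s_i$. We do not cover models that exploit such rounding boundaries.

**Predictions.** A prediction is any finite-valued semialgebraic function of the final activation, such as an argmax or a threshold test. We write $T_N(w)$ for the prediction of $T$ at the last symbol of $\mathsf{SOS}\,w$, with logits scaled by $\log N$.

## 3 Theoretical Framework

### 3.1 Packed Tasks

**Definition 2.** A *task* consists of a nonempty set $D$ of *documents* and a function $\lambda$ assigning one of finitely many labels to certain prefixes of documents. Documents begin with BOS and end with EOS, and these tokens occur nowhere else. A Limit Transformer $T$ *packs* the task if

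$$T_N(wu)=\lambda(u)$$

for all $w\in D^*$, all labeled prefixes $u$, and all $N>|wu|$. Packing by a C-RASP program is defined in the same way.

The model thus only has to cope with contexts made of complete, correct examples with marked boundaries.

**Definition 3.** A task is *$k$-reversible* if the following holds. Whenever $u,u'$ end in the same $k$ symbols and $uv,u'v\in D$ for some $v$, we have $\lambda(uv')=\lambda(u'v')$ for every $v'$ for which both labels are defined.

Suppose $\lambda(u)$ is the set of legal next symbols, as in standard formal language benchmarks. Then Definition 3 says that two such prefixes sharing one completion share all completions. For regular $D$, this is Angluin's (1982) characterization of the $k$-reversible languages.

### 3.2 Main Result: Packing Requires Reversibility

**Theorem 4** (Forgetting under Random Packing). *Let $T$ be a Limit Transformer with reach $k$ and period $\Delta$. Let $d_1,d_2,\dots$ be i.i.d. documents from a distribution with finite support $S$. Let $\alpha,\alpha'$ be strings such that*

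1. *$\alpha v,\alpha'v\in S^*$ for some $v$;*
2. *$\alpha$ and $\alpha'$ end in the same $k$ symbols, and $|\alpha|\equiv|\alpha'|\pmod\Delta$.*

*Then for every string $v'$ there are $C,\gamma>0$ such that, for all $K$ and $N$,*

$$\frac1K\sum_{i=0}^{K-1}\Pr\big[T_N(d_1\cdots d_i\,\alpha v')\ne T_N(d_1\cdots d_i\,\alpha'v')\big]\le CK^{-\gamma}.$$

**Theorem 5.** *Every task packed by a Limit Transformer with reach $k$ is $k$-reversible.*

The proofs are in Appendices B.1–B.3. Intuitively, the model's memory consists of finitely many running sums, and the increment of each sum depends only on sums from lower layers. Reading a given token is therefore an *invertible* update. Any test that separates $\alpha$ from $\alpha'$ can be carried along $v$ to a test that separates $\alpha v$ from $\alpha'v$. On a random stream, that test would keep changing its value from one document boundary to another.

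We show that no semialgebraic test can do this. Roughly, if complete documents move a quantity at all, then it performs a random walk and spends little time near zero.

## 4 Which Tasks Can Be Packed? Limit Transformers and C-RASP

A function $g:\Gamma^*\to Y$, with $\Gamma$ and $Y$ finite, defines a *short-answer task*. Its documents are

$$\mathsf{BOS}\;x\;\mathsf{SEP}\;g(x)\;\mathsf{EOS},$$

with the label $g(x)$ at SEP.

### 4.1 Simple Example: Majority

**Corollary 6.** *Let $T$ have reach $k$, and let $n\ge4k+1$ be odd. Pack i.i.d. uniform instances of $n$-bit MAJORITY. For all $K$ and $N$, the expected accuracy of $T$ on the first $K$ instances is at most*

$$\tfrac12+c\sqrt{k/n}+CK^{-\gamma},$$

*where $c$ is an absolute constant and $C,\gamma>0$ depend only on $T$ and $n$.*

The proof is in Appendix B.3. In the long run, the model does no better than a rule that looks only at the last $k$ bits.

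### 4.2 Characterization for Short Answers

**Definition 7.** A function $g:\Gamma^*\to Y$ is

1. *boundary-determined* if, for some $k$ and $\Delta$, its value on strings of length at least $k$ depends only on the first $k$ symbols, the last $k$ symbols, and the length modulo $\Delta$;
2. *cancellative* if, for some $k$, all $u,u'$ ending in the same $k$ symbols and all $a\in\Gamma$ satisfy
$$g(u)=g(u')\iff g(ua)=g(u'a).$$

**Theorem 8.** *For a short-answer task $g$, the following are equivalent:*

1. *A Limit Transformer packs $g$.*
2. *A C-RASP[periodic, local] program packs $g$.*
3. *$g$ is boundary-determined and cancellative.*

The proof is in Appendix B.4. Both conditions in (3) are needed. PARITY is cancellative but not boundary-determined. The AND of the first and last bit is boundary-determined but not cancellative, as $u=00^k$ and $u'=10^k$ show. The XOR of these two bits has both properties: the answer and the last bit together reveal the first bit, so the model knows what to erase.

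### 4.3 Characterization for C-RASP

C-RASP (Yang and Chiang, 2024) combines Boolean operations, prefix counts, and linear comparisons of counts. Its extension C-RASP[periodic, local] adds periodic predicates and counts over bounded windows (Huang et al., 2025). We use the following normal form, justified in Appendix C.1.

**Definition 9.** For given $k$ and $\Delta$, the *view* $b_i$ at position $i$ consists of $i\bmod\Delta$ and the last $k$ symbols, padded with blanks. A *counter program* has integer counters $z_1,\dots,z_m$, initially zero, with updates

$$z_t(i)=z_t(i-1)+\omega_t\big(b_i,\operatorname{sgn}z_1(i),\dots,\operatorname{sgn}z_{t-1}(i)\big).$$

Its output is a function of the view and the signs of the counters.

**Theorem 10.** *For any task $(D,\lambda)$, the following are equivalent:*

1. *A C-RASP[periodic, local] program packs the task.*
2. *Some counter program solves the task on isolated documents at every offset in $\{|w|:w\in D^*\}$, and ends each such run with all counters equal to zero.*

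The proof is in Appendix C.2. A program could conceivably leave residue in its counters and compensate for it later. The theorem shows that this never adds power.

### 4.4 The Cost of Irreversibility

We consider two ways of packing a task that is not boundary-determined. The first is to bound the number of examples and enlarge the program.

**Theorem 11.** *Suppose $g$ is not boundary-determined. A C-RASP[periodic, local] program that solves $g$ in all contexts of at most $K$ documents has at least $K$ counting operations over the full prefix. If some such program solves $g$ in isolation, then $O(K)$ operations suffice.*

The lower bound holds regardless of the program's depth, constants, period and window size.

The second way is to follow each answer by a *trailer* $t(x)$, which is supplied as input and need not be predicted. This adapts the uncomputation of Bennett (1973).

**Theorem 12.** *Suppose a C-RASP[periodic, local] program solves $g$ in isolation. There are trailers of length $|x|+3$, over a finite alphabet, such that one C-RASP[periodic, local] program packs the documents*

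$$\mathsf{BOS}\;x\;\mathsf{SEP}\;g(x)\;t(x)\;\mathsf{EOS}.$$

*If $g$ is not boundary-determined, then any trailers that allow this have length $\Omega(|x|)$ for infinitely many $x$.*

Both theorems are proven in Appendix C.3.

## 5 Predictions for Benchmark Tasks

We apply these results to tasks that Huang et al. (2025) place in C-RASP[periodic, local]. Languages are posed as prediction of the legal next symbols.

| Task | Packable? | Reason |
|---|---|---|
| Tomita 1, 2, 4; $a^+b^+c^+d^+e^+$ | yes | no counter needed |
| DYCK-1; $D_2,D_3,D_4,D_{12}$ | yes | the depth returns to zero |
| $a^nb^nc^n$ | yes | counters $\#a-\#b$ and $\#b-\#c$ |
| $\{a,b\}^*d\{b,c\}^*$ | yes | counter $\#d-\#\mathsf{EOS}$ |
| $(aa)^*$, $(aaaa)^*$, $(abab)^*$ | yes | store the residue of the BOS position; the EOS position reveals it |
| Tomita 7, i.e. $0^*1^*0^*1^*$ | no | Theorem 5 with $u=0^k$, $u'=010^k$, $v'=1$ |
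| Induction head within a document | no | Theorem 5 with $u=a^k$, $u'=aba^k$, $v'$ empty |
| Binary MAJORITY | no | Corollary 6 |

In the applications of Theorem 5, the initial BOS is omitted and $v=\mathsf{EOS}$. Twelve of the thirteen regular benchmark languages in C-RASP[periodic, local] survive packing, while MAJORITY and the induction head do not.

## 6 Discussion

Presenting an example at an offset corresponds to packing with an attention mask that separates documents. Our results show that this mask changes which tasks are expressible. They give a formal counterpart to the observation that such masks can improve pretraining (Zhao et al., 2024).

**Expressiveness of Transformers.** Huang et al. (2025) bound Limit Transformers through communication complexity. That method cannot detect the obstruction studied here, because packed MAJORITY has logarithmic communication complexity. They also show that FlipFlop lies outside C-RASP[periodic, local]. This is the simplest instance of a failure to reset, and a precursor of Theorem 5.

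The closest work is Yang et al. (2026b), who characterize the regular languages in C-RASP. Their argument discards counters that can be driven to infinity, as do the earlier depth reductions of Krebs (2008) and Yang et al. (2025). Appendix C uses this idea, and their necessary condition $\mathbf R\circ\mathbf G$ is a finite-state relative of reversibility. Our results apply to nonregular tasks. Theorem 4 further gives an average-case bound with a polynomial rate, for a model whose sums need not be integer counts. The upper bound in Theorem 11 follows the concatenation construction of Yang et al. (2026a).

Dooley et al. (2026) use real geometry to bound the VC dimension of real-valued transformers. Their model allows exact keys, but, as they note, their split VC bound is too large to exclude a language over a finite alphabet.

**Long Contexts.** Barbero et al. (2024) and Pasten et al. (2025) show that similar long inputs give close representations. Such continuity arguments do not decide packability, since the signal for DYCK-1 is diluted just as much as that for MAJORITY. Golkar et al. (2024) study how trained transformers count within delimited regions.

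**Limitations.** We report no experiments, and we do not estimate the exponent $\gamma$. Our model excludes exact keys and unbounded recency biases such as ALiBi. Theorem 10 and the lower bounds in Theorems 11 and 12 are proven for C-RASP only. For Limit Transformers on general tasks, we have a necessary condition (Theorem 5) and a sufficient one (Theorem 10), but no characterization.

## 7 Conclusion

We have shown that filling the context with earlier examples restricts Limit Transformers to reversible tasks. For short answers, and for all tasks in C-RASP, we have determined exactly what can be packed. Whether a task survives depends on its format as well as its algorithm: the text of each example must let the model erase what it stored.

## A FAQ

**(1)** *Zhou et al. trained a majority task with packing, and it length-generalized. Is this a contradiction?*

No. Their training contexts hold boundedly many examples, which is the regime of Theorem 11, and they test on unpacked examples. Our results concern a growing number of examples in one context.

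**(2)** *What follows for the inference procedure of Huang et al.?*

By their Theorem 7, if the procedure length-generalizes on a packed task with bounded regularizer, then a Limit Transformer in their sense solves that task. If the task is not $k$-reversible for any $k$, Theorem 5 shows that this solution fails once its keys are rounded, however many bits are kept.

## B Proofs about Limit Transformers

A set is *semialgebraic* if it is a Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. By the Tarski–Seidenberg theorem, anything first-order definable over $\mathbb R$ from such objects is again semialgebraic (Bochnak et al., 1998).

Call a map $\sigma:\mathbb R^m\to\mathbb R^m$ *triangular* if

$$\sigma(x)_t=x_t+g_t(x_1,\dots,x_{t-1})\qquad(1\le t\le m)$$

for semialgebraic functions $g_t$. These maps form a group under composition.

### B.1 From Limit Transformers to Triangular Maps

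We use the views of Definition 9, with the reach and period of $T$.

**Lemma 13.** *For each Limit Transformer there are triangular maps $\sigma_b$ and finite-valued semialgebraic functions $\psi_b$, indexed by views and independent of $N$, with the following property. On any input there are vectors $X_i\in\mathbb R^m$, depending only on $N$ and the first $i$ symbols, such that for $i\ge k$,*

$$X_i=\sigma_{b_i}(X_{i-1}),$$

*and the prediction at position $i$ is $\psi_{b_i}(X_i)$.*

*Proof.* Attention takes convex combinations, so all activations are bounded independently of the input. Hence there are finitely many possible rounded keys $\kappa$ and rounded logits $a$. On these bounded ranges, rounding is semialgebraic.

The vector $X_i$ begins with the constants $\theta_a=\mathrm{Round}(e^{a\log N})$. For $l=1,\dots,L$ in order, it then lists the sums

$$R^{(l)}_\kappa(i)=\sum_{j\le i}\mathbf 1\big[\mathrm{Round}(y_j^{(l-1)})=\kappa\big]\cdot\big(1,\;y_j^{(l-1)}\big).$$

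Ignoring $\phi$, the weight that a query gives to position $j$ depends only on the key at $j$. The numerator and denominator of a head are then sums over $\kappa$, formed from the $\theta_a$ and $R^{(l)}_\kappa(i)$. Restoring $\phi$ changes only the terms with $i-\tau\le j\le i$. Thus $y_i^{(l)}$ is a semialgebraic function of $\theta$, $R^{(l)}(i)$, and $y^{(l-1)}_{i-\tau},\dots,y^{(l-1)}_i$.

We claim that, for fixed $b_i$ and $0\le r\le(L-l)\tau$, the activation $y^{(l)}_{i-r}$ is a semialgebraic function of $\theta,R^{(1)}(i),\dots,R^{(l)}(i)$. For $l=0$, it is determined by $b_i$. For $l>0$, induction supplies $y^{(l-1)}_{i-r-\tau},\dots,y^{(l-1)}_i$. Subtracting the last $r$ summands from $R^{(l)}(i)$ gives $R^{(l)}(i-r)$, and the preceding paragraph then gives $y^{(l)}_{i-r}$.

The case $l=L$ provides $\psi_{b_i}$. Moreover, $R^{(l)}(i)-R^{(l)}(i-1)$ is a function of $y_i^{(l-1)}$, and hence of earlier coordinates of $X_i$. Extend all these functions semialgebraically to the whole space. Then $X_{i-1}$ is the image of $X_i$ under a triangular map determined by $b_i$. Let $\sigma_{b_i}$ be its inverse. ∎

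### B.2 Random Compositions of Triangular Maps

Fix a finite, strongly connected directed graph, allowing loops and parallel edges. Let $e_1,e_2,\dots$ be a random walk on it with positive transition probabilities $P(e)$. Fix a spanning tree of the underlying undirected graph.

The first lemma follows the Fourier method of Chung and Fuchs (1951).

**Lemma 14.** *Let $h$ be a real function on the edges that vanishes on the tree and has $\max_e|h(e)|=1$. Put $S_j=h(e_1)+\dots+h(e_j)$. For every initial vertex, every $a\in\mathbb R$, and all $R,B\ge1$,*

$$\mathbb E\,\#\{0\le j<B:|S_j-a|\le R\}=O(R\sqrt B),$$

*with a constant depending only on the walk.*

*Proof.* For $0<|\theta|\le1$ and a complex function $v$ on the vertices, define

$$(P_\theta v)(b)=\sum_{e:b\to b'}P(e)\,e^{\mathrm i\theta h(e)}v(b').$$

Let $\mu$ be the stationary distribution. In $L^2(\mu)$,

$$2\operatorname{Re}\langle(I-P_\theta)v,v\rangle=\sum_{e:b\to b'}\mu(b)P(e)\,\big|v(b)-e^{\mathrm i\theta h(e)}v(b')\big|^2.$$

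Let $\eta$ be the largest modulus on the right. The tree edges show that any two values of $v$ differ by $O(\eta)$. An edge with $|h(e)|=1$ then gives $|\theta|\,\|v\|_\infty=O(\eta)$. So the right side is $\Omega(\theta^2\|v\|^2)$, and $\|(I-P_\theta)^{-1}\|=O(\theta^{-2})$.

Now $\mathbb Ee^{\mathrm i\theta S_j}$ is the value of $P_\theta^j\mathbf 1$ at the initial vertex. Summing the geometric series gives

$$\Big|\sum_{j<B}\mathbb Ee^{\mathrm i\theta S_j}\Big|\le\min(B,C\theta^{-2}).$$

The Fejér kernel $F(x)=\int_{-1}^1(1-|\theta|)e^{\mathrm i\theta x}d\theta$ is nonnegative, and is at least $1/2$ on $[-1,1]$. The expectation in the lemma is therefore at most

$$2\sum_{j<B}\mathbb E\,F\Big(\frac{S_j-a}R\Big)\le2\int_{-1}^1\min(B,CR^2\theta^{-2})\,d\theta=O(R\sqrt B).\qquad∎$$

Now let each edge carry a triangular map $\sigma_e$, and put $X_i=\sigma_{e_i}(X_{i-1})$. Call a function $f$ *slow* if there are $C,\gamma>0$ such that, for every $n$, every initial vertex and every $X_0$,

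$$\mathbb E\,\#\big\{0\le i<n:|f(X_{i+1})-f(X_i)|>n^{-\gamma}|f(X_i)|\big\}\le Cn^{1-\gamma}.$$

An indicator function is slow exactly when its expected number of changes is $O(n^{1-\gamma})$ for some $\gamma>0$.

A union bound, with a smaller $\gamma$ and larger $C$, shows that slow functions are closed under

- products, and powers $|f|^q$ for real $q$ (taken to be zero where $f=0$);
- sums of nonnegative functions;
- definition by finitely many cases whose indicators are slow.

**Lemma 15** (Slow Variation). *If the tree edges carry the identity, then every semialgebraic function is slow.*

*Proof.* We induct on $r$, for all systems in which the maps fix all but the last $r$ coordinates. The case $r=0$ is trivial.

For $r>0$, write $X=(x,z)$, with $z$ the last coordinate. The vector $x$ evolves on its own, so every semialgebraic function of $x$ is slow by induction. We extend this in three steps. The last two are a crude form of the preparation theorem for semialgebraic functions (van den Dries and Speissegger, 2002).

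**Step 1: $W=z-c(x)$ is slow for every semialgebraic $c$.**
The increment $h_e=W\circ\sigma_e-W$ depends only on $x$, and it vanishes for tree edges. Choose $\gamma\le1$ witnessing that all $h_e$ are slow.

Divide the first $n$ steps into blocks of length $B=\lfloor n^{\gamma/3}\rfloor$. Call a complete block *good* if, at each of its steps, every $h_e$ changes by a relative amount of at most $n^{-\gamma}$. The expected number of steps outside good blocks is $O(n^{1-2\gamma/3})$.

For a block starting at time $t$, define

$$H=\max_e|h_e(x_t)|,\qquad S_i=W(X_t)+\sum_{j=t+1}^ih_{e_j}(x_t).$$

If the block is good, then throughout it

$$|h_e(x_i)-h_e(x_t)|\le\big((1+n^{-\gamma})^B-1\big)H\le2H/B.$$

It follows that

$$|W(X_{i+1})-W(X_i)|\le3H,\qquad|W(X_i)-S_i|\le2H.$$

If $H=0$, then $W$ is constant on the block. Otherwise put $\delta=n^{-\gamma/12}$. A step of a good block at which $W$ changes by more than $\delta|W(X_i)|$ must have $|S_i|\le5H/\delta$.

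Condition only on the walk up to time $t$, and apply Lemma 14 to $h(e)=h_e(x_t)/H$. The expected number of $i$ in the block with $|S_i|\le5H/\delta$ is $O(\sqrt B/\delta)$. Summing over blocks gives $O(n/(\delta\sqrt B))=O(n^{1-\gamma/12})$. Hence $W$ is slow.

**Step 2: Polynomials and indicators of semialgebraic sets are slow.**
Given a polynomial in $(x,z)$, partition the $x$-space by its degree in $z$ and its number of real roots, counted with multiplicity. On each part it factors as

$$a(x)\prod_j\big(z-c_j(x)\big)\prod_j\big((z-a_j(x))^2+b_j(x)^2\big).$$

All functions here are semialgebraic if the roots are listed in lexicographic order. By Step 1 and the closure properties, the polynomial is slow.

Its sign therefore changes $O(n^{1-\gamma})$ times in expectation, for some $\gamma>0$. Membership in a semialgebraic set is determined by finitely many such signs, so its indicator is slow.

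**Step 3: Every semialgebraic $f$ is slow.**
The graph of $f$ is defined by the signs of finitely many polynomials $\sum_jP_j(X)y^j$. For each $X$, one of them vanishes at $y=f(X)$ without vanishing identically in $y$. Otherwise the graph would contain a vertical interval.

Where $f(X)\neq0$, the two largest terms of this vanishing sum have absolute values within a bounded ratio. So, on each part of a finite semialgebraic partition of $\{f\ne0\}$,

$$f=U\cdot|P_j/P_{j'}|^{1/(j'-j)}$$

for some $j\ne j'$ and some semialgebraic $U$ with $1/A\le|U|\le A$, where $A$ is a constant. Extend $U$ by $1$ outside that part. It remains to show that $U$ is slow.

Add a fixed first coordinate $s$ to the system. This leaves $r$ unchanged, so Step 2 applies to the set $\{(s,X):U(X)\ge s\}$. Thus $U(X_i)$ crosses any level $s$ only $O(n^{1-\gamma})$ times in expectation, uniformly in $s$.

Take a grid of levels in $[-A,A]$ with mesh $n^{-\gamma/2}/A$. It has $O(n^{\gamma/2})$ points. Outside an expected $O(n^{1-\gamma/2})$ steps, no level is crossed, and $U$ changes by at most $n^{-\gamma/2}|U|$. ∎

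We now drop the assumption on the tree edges. For a path $\pi$, write $\sigma_\pi$ for the composition of its maps.

**Lemma 16.** *Let the edges carry arbitrary triangular maps. Let $\pi,\pi'$ be paths from $b$ to $b'$, and let $\psi$ be finite-valued and semialgebraic. For some $\gamma>0$, the expected number of $i<n$ at which the walk is at $b$ and*

$$\psi(\sigma_\pi X_i)\ne\psi(\sigma_{\pi'}X_i)$$

*is $O(n^{1-\gamma})$, uniformly in the initial vertex and $X_0$.*

*Proof.* Working outward along the tree, choose a triangular map $\rho_c$ for each vertex $c$ so that $\tilde\sigma_e=\rho_{c'}\sigma_e\rho_c^{-1}$ is the identity for each tree edge $e:c\to c'$. Define $\tilde\sigma_e$ by the same formula on the other edges.

Put $\tilde X_i=\rho_cX_i$ when the walk is at $c$, and put $f=\psi\circ\rho_{b'}^{-1}$. By Lemma 15, applied to the level sets of $f$, the sequence $f(\tilde X_i)$ changes $O(n^{1-\gamma})$ times in expectation.

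At a time counted in the lemma, $f(\tilde\sigma_\pi\tilde X_i)\ne f(\tilde\sigma_{\pi'}\tilde X_i)$. One of these two values differs from $f(\tilde X_i)$. With conditional probability bounded below, the walk follows the corresponding path next, and $f$ changes within $\max(|\pi|,|\pi'|)$ steps. Each change is charged in this way to boundedly many $i$. ∎

For a single vertex with one loop, Lemma 16 says:

$$j\mapsto\psi(\sigma^jX)\text{ changes }O(n^{1-\gamma})\text{ times for }j<n,\text{ uniformly in }X.\tag{1}$$

### B.3 Proofs of Theorems 4 and 5 and Corollary 6

*Proof of Theorem 4.* Take as vertices the views that occur after $k$ or more documents from $S$. Each vertex has one outgoing edge for each $d\in S$. This edge has the probability of $d$, and carries the triangular map that Lemma 13 assigns to reading $d$.

The graph is strongly connected: from the view after $w$, reading $w^{\Delta-1}w'$ leads to the view after $w'$. After its first $k$ documents, the stream is a random walk on this graph.

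From a vertex $b$, condition 2 implies that $\alpha$ and $\alpha'$ lead to the same view $c$. By condition 1, $\alpha v$ and $\alpha'v$ then spell two paths $\pi,\pi'$ with the same endpoints. Let $\sigma_v$ be the map for reading $v$ from $c$. Let $\psi(X)$ be the prediction after reading $v'$ from view $c$ and vector $X$.

If the stream is at $b$ with vector $X$, the two predictions in the theorem are

$$(\psi\circ\sigma_v^{-1})(\sigma_\pi X)\qquad\text{and}\qquad(\psi\circ\sigma_v^{-1})(\sigma_{\pi'}X).$$

Apply Lemma 16 and sum over $b$. The first $k$ values of $i$ contribute at most $k/K$ to the average. The bound is uniform in $N$, because $N$ enters only through the initial vector. ∎

*Proof of Theorem 5.* Take $u,u',v,v'$ as in Definition 3. Apply Theorem 4 to the uniform distribution on $S=\{uv,u'v\}$, with

$$\alpha=(u'v)\,u,\qquad\alpha'=(uv)\,u'.$$

These strings have equal length and satisfy both conditions. Suppose $\lambda(uv')\ne\lambda(u'v')$. Then for every $K$ and all sufficiently large $N$, each probability in Theorem 4 equals one. This is impossible for large $K$. ∎

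*Proof of Corollary 6.* For $x,x'\in\{0,1\}^n$, write $x\approx x'$ if, for some $\gamma>0$, the predictions after $d_1\cdots d_i\,\mathsf{BOS}\,x\,\mathsf{SEP}$ and $d_1\cdots d_i\,\mathsf{BOS}\,x'\,\mathsf{SEP}$ differ for an expected $O(K^{1-\gamma})$ indices $i<K$, uniformly in $N$. This is an equivalence relation. By Theorem 4, it holds whenever $x,x'$ have the same last $k$ bits and the same majority.

Fix $t\in\{0,1\}^k$. Since $n\ge4k+1$, there is a string $r$ such that $0^krt$ is balanced and has length $n-1$. The prefixes $\mathsf{BOS}\,00^k$ and $\mathsf{BOS}\,10^k$ share the completion $1^{n-k-1}\,\mathsf{SEP}\,1\,\mathsf{EOS}$. By Theorem 4,

$$00^krt\approx10^krt.$$

These two strings have different majorities. Hence all strings ending in $t$ are equivalent.

By a union bound, outside an expected $O(K^{1-\gamma})$ indices, the prediction on the next instance depends only on the earlier documents and on that instance's last $k$ bits.

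Encode bits as $\pm1$, and let $s$ be the sum of the last $k$ bits. Given these bits, the probability of either answer differs from $1/2$ by at most the probability that the remaining sum lies in $[-|s|,|s|]$. This is $O((|s|+1)/\sqrt n)$. Finally, $\mathbb E|s|\le\sqrt k$. ∎

### B.4 Proof of Theorem 8

Fix $k$ and $\Delta$. For $u\in\Gamma^*$ with $|u|\ge k$, call $\ell\in\Gamma^*$ a *loop at $u$* if $\Delta$ divides $|\ell|$ and $u\ell$ ends in the same $k$ symbols as $u$.

**Lemma 17.** *If $g(u\ell v)=g(uv)$ for all $u,v$ and all loops $\ell$ at $u$, then $g$ is boundary-determined.*

*Proof.* Let $x=ua$ and $x'=ua'$, with $|u|=k$, have the same last $k$ symbols and the same length modulo $\Delta$. Choose $r$ ending in $u$ such that $\Delta$ divides $|ar|$. Then $ra'$ is a loop at $x$, and $ar$ is a loop at $u$. Therefore $g(x)=g(uara')=g(x')$. ∎

**1⇒3.** Let $T$ pack $g$, with reach $k$ and period $\Delta$. Suppose $u,u'$ end in the same $k$ symbols and $g(uv)=g(u'v)$ for some $v$. Then $\mathsf{BOS}\,u$ and $\mathsf{BOS}\,u'$ share a completion. By Theorem 5, $g(uv')=g(u'v')$ for every $v'$. So $g$ is cancellative.

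Now let $\ell$ be a loop at $u$. Since $Y$ is finite, $g(u\ell^a)=g(u\ell^b)$ for some $a<b$. Cancelling $\ell^a$ shows that $g(uv')=g(u\ell^{b-a}v')$ for all $v'$. Thus $j\mapsto g(u\ell^jv)$ is periodic for every $v$.

For $j\le n$ and large $N$, Lemma 13 writes this sequence as $\psi(\sigma^jX)$, where only $X$ depends on $N$. By (1), it changes $o(n)$ times. A periodic sequence with this property is constant, so Lemma 17 applies.

**3⇒2.** Choose $k$ and $\Delta$ witnessing both properties. For $s\in\mathbb Z_\Delta$ and $u\in\Gamma^k$, define $F_{s,u}:\Gamma^k\times\mathbb Z_\Delta\to Y$ by

$$F_{s,u}(t,e)=g(x)\quad\text{for any }x\text{ that begins with }u,\text{ ends with }t,\text{ and has }s+|x|\equiv e.$$

This is well defined because $g$ is boundary-determined.

Any two of these functions are either equal or different at every argument. Indeed, suppose they agree at $(t,e)$, as witnessed by $x$ and $x'$. Cancellativity gives $g(xv)=g(x'v)$ for all $v$, and a suitable $v$ reaches any other argument $(t',e')$.

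We build a counter program with one counter for each distinct function $F$. Let $s$ be the position of BOS and $e$ the position of the last input symbol, both modulo $\Delta$. Let $u$ and $t$ be the first and last $k$ input symbols.

- At the $k$-th input symbol, increment the counter of $F_{s,u}$.
- At SEP, output $F(t,e)$ for the function $F$ whose counter is positive.
- At EOS, the view contains $t$, $e$ and the answer $y$. Decrement the counter of the unique $F$ with $F(t,e)=y$.

All counters are zero after each document. Inputs shorter than $k$ are answered from the view alone. Lemma 18 converts this program to C-RASP[periodic, local].

**2⇒1.** The proof of Theorem 9 in Huang et al. (2025) simulates every operation of a C-RASP[periodic, local] program, at every position, by a Limit Transformer. Its key and query matrices are zero, so rounding keys has no effect. ∎

## C Proofs about C-RASP

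### C.1 Counter Programs

**Lemma 18.** *Counter programs and C-RASP[periodic, local] compute the same predicates. A C-RASP[periodic, local] program with $s$ counts over the full prefix has an equivalent counter program whose counter vector stays within bounded distance of a subspace $V$ of dimension at most $s$.*

*Proof.* Each counter is an integer combination of counts of predicates that depend on the view and on earlier signs. This gives one direction.

For the other, we show by induction on operations that every delayed predicate $P(i-r)$, read as false for $i\le r$, is a function of a sufficiently wide view and of finitely many counter signs. Only comparisons need an argument.

Fixing finitely many earlier predicates at bounded delays resolves all conditionals and local counts. In each resulting case, the comparison has the form

$$c_0+\sum_qc_q\,C_q(i-r)\ge0,$$

where $C_q$ counts an earlier predicate $P_q$ over the full prefix. Make the left side a new counter. Its increment is $\sum_qc_qP_q(i-r)$, plus $c_0$ at the first position.

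This counter differs from $\sum_qc_qC_q(i)$ by a bounded amount. The counter vector is therefore within bounded distance of a fixed linear image of $(C_1(i),\dots,C_s(i))$. ∎

A *configuration* consists of a view and a counter vector. We allow counters to take the values $\pm\infty$, which updates leave unchanged. With the usual topology on $\mathbb Z\cup\{\pm\infty\}$, configurations form a compact space, and updates and outputs are continuous.

We use two immediate consequences of the update rule.

**(Injectivity)** A configuration determines the counter vector one step earlier.

**(Drift)** Suppose reading $w$ restores the view but changes the counters, and $z_t$ is the first counter changed. Then every further copy of $w$ adds the same nonzero amount to $z_t$, since the view and all earlier counters are restored each time.

### C.2 Proof of Theorem 10

**2⇒1.** Modify the program to treat all symbols before the latest BOS in its view as blanks. Each document then starts with zero counters and is processed as if it were isolated.

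**1⇒2.** Take a counter program that packs the task. Let $\mathcal C$ be the closure of the set of configurations reached after $k$ or more documents. By continuity, $\mathcal C$ is closed under reading documents, and the program solves the task from every configuration in $\mathcal C$.

Choose $c\in\mathcal C$ with as many infinite counters as possible. If $w\in D^*$ restores the view of $c$, then it restores $c$. Otherwise, by Drift, repeating $w$ would give a limit point in $\mathcal C$ with more infinite counters.

Next, suppose $w,w'\in D^*$ lead from $c$ to the same view. As in Appendix B.3, some string in $D^*$ leads from that view back to the view of $c$. After this string, both runs are at $c$. By Injectivity, $w$ and $w'$ led to the same configuration. So at every document boundary reached from $c$, the view determines the counters. By Injectivity again, it also determines the counters one step earlier.

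For each residue $o$ modulo $\Delta$ of the length of a packed string, fix a boundary configuration $c_o$ reachable from $c$ with that residue. On an isolated document at offset $o$, the new program simulates the old one from $c_o$, as follows.

- Infinite counters are replaced by their constant signs.
- The finite values of $c_o$ are loaded at BOS.
- Blanks in the view are filled in from $c_o$. This is possible because BOS, and hence $o$, is visible whenever a blank is.
- At EOS, the simulated view determines the output and the previous counter values. The program produces that output and subtracts those values. ∎

### C.3 Proofs of Theorems 11 and 12

**Lemma 19.** *Suppose $g$ is not boundary-determined. Suppose a counter program started in configuration $c$ outputs $g(x)$ after $\mathsf{BOS}\,x\,\mathsf{SEP}$, for every $x$. Then there are $u$, $\ell$, and a counter that is finite in $c$ and gains the same nonzero amount from each copy of $\ell$ in $\mathsf{BOS}\,u\ell^n$.*

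*Proof.* Apply Lemma 17 with the program's $k$ and $\Delta$. Some loop $\ell$ at some $u$ changes a later answer, and so changes the counters. Now apply Drift. ∎

*Proof of Theorem 11.* For the lower bound, take the counter program and the subspace $V$ from Lemma 18. Let $\mathcal C_j$ be the closure of the set of configurations reached after exactly $j$ documents. For $j=0,\dots,K$, we construct $c_j\in\mathcal C_j$ and $j$ linearly independent vectors of $V$ supported on the infinite counters of $c_j$.

Let $c_0$ be the initial configuration. For $j<K$, continuity shows that the program answers correctly from $c_j$. Lemma 19 gives $u$, $\ell$ and a finite counter $z_t$.

Let $\delta_n\in\mathbb Z^m$ be the total increment when the document with input $u\ell^n$ is read from $c_j$, including increments to infinite counters. The same increment occurs from actually reached configurations close enough to $c_j$. So $\delta_n$ lies within a distance of $V$ that is bounded independently of $n$. Also, $\|\delta_n\|=O(n)$.

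Pass to a subsequence along which the resulting configurations converge to some $c_{j+1}\in\mathcal C_{j+1}$ and $\delta_n/n$ converges to some $\delta\in V$. Then $\delta$ is supported on the infinite counters of $c_{j+1}$, which include those of $c_j$. Its $t$-th coordinate is nonzero, while all earlier vectors vanish in that coordinate. So $\delta$ is independent of them. At $j=K$ we obtain $s\ge\dim V\ge K$.

For the upper bound, use $K$ copies of the program for $g$. Copy $j$ counts only positions at which exactly $j$ BOS tokens have occurred. A further $\Delta$ counts record the offset of document $j$ modulo $\Delta$, so that this copy can shift its periodic predicates. The output is taken from the copy for the current document. ∎

*Proof of Theorem 12.* Take a counter program for $g$. Let $b_1,\dots,b_n$ be its views on $\mathsf{BOS}\,x\,\mathsf{SEP}\,g(x)$ at offset zero, where $n=|x|+3$. Treat views as fresh symbols, and set

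$$t(x)=b_n\cdots b_1.$$

The packed program uses $\Delta$ extra counters to record the offset $o$ modulo $\Delta$. It raises one of them at BOS. It lowers that counter at the first trailer symbol, which stands at position $o+n+1$ and displays $n\bmod\Delta$. In between, it reconstructs the views $b_i$ and simulates the original program.

When the trailer symbol $b_i$ arrives, the simulated counters hold $z(i)$. A local count retrieves their signs from the previous position. The program subtracts

$$\omega_t\big(b_i,\operatorname{sgn}z_1(i),\dots,\operatorname{sgn}z_{t-1}(i)\big)$$

from each $z_t$, which restores $z(i-1)$. After the trailer, all counters are zero.

For the lower bound, Theorem 10 gives a program that solves the task at offset zero and ends with zero counters. By Lemma 19, one of its counters has magnitude $\Omega(n)$ after $\mathsf{BOS}\,u\ell^n$. Increments are bounded, so $|t(u\ell^n)|=\Omega(n)$. ∎
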